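# When Label Propagation Beats the MAP Estimate in the Partially Labelled Stochastic Block Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Label Propagation (LP) is the continuous relaxation of Discrete Label Propagation (DLP). Given the community sizes, DLP is the maximum a posteriori (MAP) estimate in the Partially Labelled Stochastic Block Model (PLSBM). The relaxation is therefore commonly viewed as a loss accepted for the sake of speed. We ask whether the worse optimiser is also the worse classifier, and show that it can be better by an unbounded factor in its advantage over guessing. For two communities, diverging degree and a fixed signal-to-noise ratio, we determine the limiting accuracy of both methods. Suppose that a fraction $\epsilon$ of the labels is revealed with error rate $\alpha$, and let $\kappa=\epsilon(1-2\alpha)^2$ be small. Below the Kesten–Stigum threshold, LP beats guessing by $\Theta(\sqrt\kappa)$, whereas the exactly computed, correctly specified MAP estimate beats it by only $\Theta(\kappa)$. We identify the leading constants and a sharp threshold at which the ranking reverses.

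## 1 Introduction

Graph-based semi-supervised learning infers the classes of many nodes from the labels of a few, and Label Propagation [Zhu *et al.*, 2003] is its standard tool. [Yamaguchi and Hayashi, 2017] gave LP a statistical interpretation: it relaxes a combinatorial problem, DLP, whose solution is the MAP estimate in PLSBM. [Saha *et al.*, 2020] used this link to turn recovery conditions for the MAP estimate into statements about accuracy. In passing, they observed that relaxing and rounding make LP the worse optimiser of the common objective.

This raises the question of whether LP is also less accurate. It is well known that a MAP estimate need not maximise accuracy [Iba, 1999] and that optimal partitions can overfit [Zhang and Moore, 2014]. Those comparisons, however, are with methods built on posterior marginals. LP uses no model parameters and only solves a linear system.

To our knowledge, earlier work does not settle the comparison. The consistency results for relaxations in [Avrachenkov and Dreveton, 2019; 2024] concern strong signals. [Cai *et al.*, 2016] show that, for weak signals, local algorithms gain at most order $\sqrt\epsilon$ over guessing. On the discrete side, [Sen, 2018], building on [Dembo *et al.*, 2017] and [Chen, 2014], computes the optimal *value* of the bisection problem without labels. The accuracy of the optimiser has been studied by non-rigorous cavity and replica methods [Allahverdyan *et al.*, 2010; Javanmard *et al.*, 2016].

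Our contributions are as follows (see Table 1).

- We compute the limiting accuracy of LP (§4).
- We prove an explicit upper bound on the accuracy of DLP below the Kesten–Stigum threshold (§5).
- We characterise the limiting accuracy of DLP for every signal strength, label volume and label quality (§6).
- For scarce or poor labels, we show that the advantage of the MAP estimate is of the order of the *square* of that of LP, and we find the sharp threshold at which this stops (§7.1).
- For every fixed volume $\epsilon<1$ and every quality, we show that LP is strictly more accurate once the signal is weak enough (§7.2).

| Classifier | Advantage over guessing | Order | Where |
|---|---|---|---|
| Copy the labels, guess elsewhere | $\epsilon\gamma$ | $\sqrt{\epsilon\kappa}$ | §3.1 |
| LP | $\epsilon\gamma+(1-\epsilon)\psi(\beta\sqrt\kappa)$ | $\sqrt\kappa$ | §4 |
| DLP (MAP) | $(1+o(1))\,\epsilon\gamma R(h)/(1-\beta\chi)$ | $\kappa$ | §7.1 |

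Table 1: The results for signal strength $\beta<1$ as $\kappa\to0$. Notation is defined in §2 and §3.

## 2 Background

Let $A$ be the adjacency matrix of a graph on $[n]$, with $n$ even. Let $D$ be its degree matrix and $L=D-A$. The revealed labels form a vector $y\in\{-1,0,1\}^n$, in which $0$ marks an unlabelled node.

### 2.1 Discrete Label Propagation and its Relaxation

With two classes and $w=1/(2\lambda)$, Equation 1 of [Saha *et al.*, 2020] takes the following form.

**Definition 1** (DLP and LP). *DLP with equal community sizes returns any $\hat\sigma\in\{\pm1\}^n$ that minimises*
$$\mathrm{cut}(\sigma)+w\,|\{i:\sigma_i=-y_i\}|\qquad\text{subject to }\textstyle\sum_i\sigma_i=0 .$$
*LP returns the signs of $(wI+L)^{-1}y$.*

All our statements hold for every way of breaking ties.

### 2.2 Partially Labelled Stochastic Block Model

**Definition 2** (Symmetric PLSBM). *The true classes $x\in\{\pm1\}^n$ are uniform subject to $\sum_ix_i=0$. Given $x$, edges are independent, with*
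$$\Pr(A_{ij}=1\mid x)=\frac{d+\beta\sqrt d\,x_ix_j}{n}\qquad(i\ne j).$$
*The labels are $y_i=\xi_ix_i$. The $\xi_i$ are i.i.d., independent of $(x,A)$, and equal $1,-1,0$ with probabilities $\pi_1=\epsilon(1-\alpha)$, $\pi_{-1}=\epsilon\alpha$ and $\pi_0=1-\epsilon$.*

We assume $2\log n\le d\le n^{1/4}$. The parameters $\beta>0$, $\epsilon\in(0,1]$ and $\alpha\in(0,\frac12)$ stay fixed as $n\to\infty$, and any limit in them is taken afterwards. The Kesten–Stigum threshold is $\beta=1$. We write
$$\gamma=1-2\alpha,\qquad \kappa=\epsilon\gamma^2 .$$

### 2.3 Equivalence of DLP and MAP

Let $p>q$ be the two edge probabilities. By Bayes' rule, DLP is the MAP estimate when
$$w=\log\frac{1-\alpha}{\alpha}\Big/\log\frac{p(1-q)}{q(1-p)},$$
as in [Yamaguchi and Hayashi, 2017]. We allow any weight with $h_n=w/\sqrt d\to h\in(0,\infty)$. The MAP weight corresponds to $h=\operatorname{artanh}(\gamma)/\beta$.

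## 3 Preparation

### 3.1 Accuracy and Advantage

The *advantage* of a labelling $\sigma$ is $m(\sigma)=x\cdot\sigma/n$, so its accuracy is $50(1+m)\%$. Copying the revealed labels and guessing elsewhere has limiting advantage $\epsilon\gamma$.

For a standard normal $Z$, let $\psi(r)=\mathbb E\operatorname{sgn}(r+Z)$. Note that $\psi'(0)=\sqrt{2/\pi}$. We write $B$ for a standard Brownian motion.

### 3.2 From DLP to a Spin Glass

Let $W$ be symmetric, with zero diagonal and independent $N(0,1/n)$ entries above it. Let $b_i$ be i.i.d. from a finitely supported law $\nu$. The ground-state energy of the Sherrington–Kirkpatrick model is
$$F(\nu)=\lim_{n\to\infty}\frac1n\max_{\sigma\in\{\pm1\}^n}\Big\{\tfrac12\sigma^TW\sigma+b\cdot\sigma\Big\}.$$
The limit exists in mean by Theorem 1 below, and in probability by concentration. It depends only on the law of $|b_1|$. Put $F_0=F(\delta_0)$.

Let $\tilde A=(A-\mathbb E[A\mid x])/\sqrt d$, and define
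$$e(\sigma)=\frac{\sigma^T\tilde A\sigma}{2n},\qquad \rho_k(\sigma)=\frac1n\sum_{i:\xi_i=k}x_i\sigma_i\quad(k=-1,0,1).$$
Then $m=\sum_k\rho_k$ and $\ell:=y\cdot\sigma/n=\rho_1-\rho_{-1}$. Since $\mathrm{cut}(\sigma)=\text{const}-\sigma^TA\sigma/4$, DLP maximises
$$e(\sigma)+h_n\ell(\sigma)+\tfrac\beta2m(\sigma)^2 \tag{1}$$
over balanced $\sigma$. For $c\in\mathbb R^3$, let
$$F_n(c)=\max_{\sum_i\sigma_i=0}\{e(\sigma)+c\cdot\rho(\sigma)\},\qquad \nu_c=\sum_k\pi_k\delta_{c_k}.$$

**Lemma 1.** *$F_n(c)\to F(\nu_c)$ in probability, uniformly on compact sets.*

*Proof.* We use the usual universality argument [Carmona and Hu, 2006; Dembo *et al.*, 2017]. Condition on $(x,\xi)$. Replacing the maximum by $\frac Tn\log\sum_\sigma\exp(\frac nT\{\cdots\})$ changes it by at most $T\log2$. For $j=2,3$, the $j$th derivative of this function in one matrix entry is $O(1/(nT^{j-1}))$.

The entries of $\tilde A$ are centred, with variance $(1+O(d^{-1/2}))/n$ and third absolute moment $O(1/(n\sqrt d))$. Replacing them one at a time by those of $W$ therefore changes the mean by $O(T^{-2}d^{-1/2})$ for $T\le1$. Take $T=d^{-1/6}$. By the Efron–Stein inequality, both maxima have conditional variance $O(1/n)$. So we may replace $\tilde A$ by $W$.

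It remains to remove the constraint. Substitute $\tau_i=x_i\sigma_i$ and $W'_{ij}=x_ix_jW_{ij}$. The matrix $W'$ has the law of $W$, and $(W',\xi)$ is independent of $x$. The unconstrained maximum tends to $F(\nu_c)$. Its maximiser $\tau^*$ is independent of $x$, so $\mathbb E(x\cdot\tau^*)^2\le2n$. Flipping $O_P(\sqrt n)$ coordinates thus balances $\sigma$. As $\|W\|=O_P(1)$, this costs $O_P(n^{-1/4})$. Uniformity follows because $F_n$ is 1-Lipschitz in the maximum norm. □

### 3.3 The Response Function

For a step function $\zeta:[0,1)\to[0,\infty)$, let $\Phi=\Phi_\zeta$ solve
$$\partial_s\Phi+\tfrac12\partial_r^2\Phi+\tfrac12\zeta(s)\big((\partial_r\Phi)^2-1\big)=0,\qquad\Phi(1,r)=|r| . \tag{2}$$
Set
$$u=\partial_r\Phi,\qquad \Lambda_\zeta=\tfrac12\int_0^1(1-s)\zeta(s)\,ds,\qquad \varphi_\zeta=\Phi_\zeta(0,\cdot)+\Lambda_\zeta .$$
Our $\Phi$ differs from the usual Parisi solution by the constant $\frac12\int_s^1\zeta$, and $\varphi_\zeta$ is the usual Parisi functional. We use two published results.

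**Theorem 1.**

1. ([Talagrand, 2006]; [Talagrand, 2011, Chapter 14] for random fields.) *The limit of $\frac Tn\mathbb E\log\sum_\sigma\exp\big((\frac12\sigma^TW\sigma+b\cdot\sigma)/T\big)$ is the infimum of $\int\varphi_\zeta\,d\nu$ over non-decreasing step functions $\zeta\le1/T$, with $|r|$ in (2) replaced by $T\log(2\cosh(r/T))$.*
2. ([Auffinger and Chen, 2017; Chen *et al.*, 2018].) *Extend $\zeta\mapsto\varphi_\zeta$ by $L^1$-continuity to non-negative, non-decreasing, right-continuous, integrable $\zeta$. Then $\varphi_\zeta(0)$ has a unique minimiser $\zeta_*$, and the minimum is $F_0$.*

Write $\varphi_*=\varphi_{\zeta_*}$. The *response function* and the *susceptibility* are
$$R=\varphi_*',\qquad \chi=\varphi_*''(0).$$
Neither depends on any parameter of PLSBM.

The next lemma collects facts of a standard kind about (2). We prove them for completeness.

**Lemma 2.** *Let $\zeta,\tilde\zeta$ be non-negative step functions and let $s<1$.*

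1. *$\Phi(s,\cdot)$ is even, convex and 1-Lipschitz, and $|r|\le\Phi(s,r)\le|r|+\sqrt{1-s}$.*
2. *On $r\ge0$, the function $u(s,\cdot)$ is concave and $u(s,r)\ge\psi(r/\sqrt{1-s})$.*
3. *Let $\tilde u=\partial_r\Phi_{\tilde\zeta}$, and let $dY_s=\frac12\zeta(s)(u+\tilde u)(s,Y_s)\,ds+dB_s$ with $Y_0=r$. Then*
$$\varphi_\zeta(r)-\varphi_{\tilde\zeta}(r)=\tfrac12\int_0^1(\zeta-\tilde\zeta)(s)\big(\mathbb E\,\tilde u(s,Y_s)^2-s\big)\,ds .$$

*Proof.* (1) If $\zeta=a$ on $[s,s')$, then
$$\Phi(s,r)=a^{-1}\log\mathbb E\,e^{a\Phi(s',r+B_{s'-s})}-a(s'-s)/2,$$
read as a plain expectation when $a=0$. This map preserves evenness, convexity and the Lipschitz bound. It is monotone and commutes with adding constants, so it does not increase uniform distances. It fixes the functions $\pm r$, which gives the lower bound. The upper bound follows from $\partial_s\Phi+\frac12\partial_r^2\Phi\ge0$.

(2) We have $\partial_su+\frac12\partial_r^2u=-\zeta u\,\partial_ru\le0$ on $r\geq 0$, and $u(s,0)=0$. Hence $u(s,r)$ is at least the probability that $r+B$ avoids $0$ for time $1-s$. This probability is $\psi(r/\sqrt{1-s})$.

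For concavity, first use the terminal condition $T\log(2\cosh(r/T))$, for which all derivatives in $r$ are bounded. The function $v=\partial_r^2u$ satisfies
$$\partial_sv+\tfrac12\partial_r^2v+\zeta u\,\partial_rv+3\zeta(\partial_ru)\,v=0 .$$
It vanishes at $r=0$, and $v(1,r)\le0$ for $r\ge0$. The Feynman–Kac formula gives $v\le0$ on $r\ge0$. Now let $T\to0$.

(3) The difference $\Delta=\Phi_\zeta-\Phi_{\tilde\zeta}$ vanishes at $s=1$ and satisfies
$$\partial_s\Delta+\tfrac12\partial_r^2\Delta+\tfrac12\zeta(u+\tilde u)\partial_r\Delta+\tfrac12(\zeta-\tilde\zeta)(\tilde u^2-1)=0 .$$
Apply the Feynman–Kac formula and add $\Lambda_\zeta-\Lambda_{\tilde\zeta}$. □

The two terminal conditions differ by at most $T\log2$. Letting $T\to0$ in Theorem 1(1) therefore gives
$$F(\nu)=\inf_\zeta\int\varphi_\zeta\,d\nu \tag{3}$$
over non-decreasing step functions.

By Lemma 2(1), any $\zeta$ with $\Lambda_\zeta>1$ does worse than $\zeta=0$. We may thus require $\Lambda_\zeta\le1$, which forces $\zeta(s)\le4/(1-s)^2$. Let $\mathcal P$ be the closure of the corresponding functions $\varphi_\zeta$ under locally uniform convergence. Call $\varphi\in\mathcal P$ *optimal for $\nu$* if $\int\varphi\,d\nu=F(\nu)$.

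**Lemma 3.**

1. *$\mathcal P$ is compact in $C^2_{\rm loc}(\mathbb R)$, so every $\nu$ has an optimal $\varphi$. Each $\varphi\in\mathcal P$ is even, satisfies $\psi\le\varphi'\le1$ on $[0,\infty)$, and satisfies $0\le\varphi''\le\varphi''(0)\le C$ for an absolute constant $C$.*
2. *If $\int\min(|r|,1)\,d\nu_j\to0$ and $\varphi_j$ is optimal for $\nu_j$, then $\varphi_j\to\varphi_*$ in $C^2_{\rm loc}(\mathbb R)$.*

*Proof.* (1) On $[0,\frac12]\times\mathbb R$ we have $|u|\le1$, and $u$ solves a backward heat equation with drift $|\zeta u|\le16$. The interior gradient estimate for bounded drifts [Ladyženskaja *et al.*, 1968] bounds $\partial_ru(0,\cdot)$ in a Hölder norm by an absolute constant. Compactness follows from the Arzelà–Ascoli theorem, and the remaining claims from Lemma 2.

(2) For $\varphi\in\mathcal P$, the function $\varphi-|r|$ takes values in $[0,2]$ and is 2-Lipschitz. Its integral against $\nu_j$ thus tends to $\varphi(0)$, uniformly over $\mathcal P$. Hence $\varphi_j(0)\to F_0$. By compactness, it suffices to show that $\varphi\in\mathcal P$ and $\varphi(0)=F_0$ imply $\varphi=\varphi_*$.

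Write $\varphi=\lim\varphi_{\zeta_j}$. By Helly's theorem we may assume that $\zeta_j\to\zeta$ almost everywhere. We first check that $\zeta$ is integrable. For $\tau<1$, let $\Phi^\tau$ solve (2) with the terminal condition imposed at time $\tau$. Lemma 2(1) gives $\Phi^\tau\le\Phi$. By (3) and Brownian scaling,
$$\sqrt\tau F_0\le\Phi^\tau_{\zeta_j}(0,0)+\tfrac12\int_0^\tau\Big(1-\frac s\tau\Big)\zeta_j\,ds\le\varphi_{\zeta_j}(0)-\frac{1-\tau}{2\tau}\int_0^\tau s\,\zeta_j\,ds .$$
Letting $j\to\infty$ and then $\tau\to1$ gives $\int_0^1s\,\zeta\,ds\le F_0$. So $\zeta$ is integrable.

By Lemma 2(1) and the equation for $\Delta$ above, for every $\tau<1$,
$$\|\Phi_{\zeta_j}(0,\cdot)-\Phi_\zeta(0,\cdot)\|_\infty\le\sqrt{1-\tau}+\tfrac12\int_0^\tau|\zeta_j-\zeta| .$$
Hence $\Phi_{\zeta_j}(0,\cdot)\to\Phi_\zeta(0,\cdot)$, and $\varphi-\varphi_\zeta$ is constant. Fatou's lemma gives $\varphi_\zeta(0)\le\varphi(0)=F_0$. By Theorem 1(2), $\zeta=\zeta_*$ and the constant is zero. □

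### 3.4 Outline of the Theoretical Results

§4 treats LP by linear algebra. §5 bounds DLP by showing that a labelling aligned with the hidden classes must pay for this alignment in the objective. §6 derives a fixed-point equation for the advantage of DLP, and §7 solves it in two limits.

## 4 Relaxation & the Accuracy of LP

**Theorem 2.** *The advantage of LP converges in probability to*
$$m_{\rm LP}=\epsilon\gamma+(1-\epsilon)\,\psi(\beta\sqrt\kappa).$$

*Proof.* Let $\bar A=A-\frac dn\mathbf 1\mathbf 1^T$. With high probability $\|A-\mathbb E[A\mid x]\|=O(\sqrt d)$ [Lei and Rinaldo, 2015, Theorem 5.2], and so $\|\bar A\|=O(\sqrt d)$. By Chernoff's bound, all degrees are at least $d/10$. Hence $L\succeq(d/20)I$ on $\mathbf 1^\perp$.

Write $(w+d)(wI+L)^{-1}y=y+g$, so that
$$(wI+L)g=(dI-D+A)y .$$
The mean $\bar y$ of $y$ is $O_P(n^{-1/2})$, and the right side has norm $O_P(\sqrt{dn})$. Split $g=\bar g\mathbf 1+g^\perp$. Then
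$$\|g^\perp\|=O_P(\sqrt{n/d}),\qquad \bar g=d\bar y/w=O_P(\sqrt{d/n}).$$
In particular $\|g\|^2=o_P(n)$, so LP keeps all but $o_P(n)$ of the revealed labels. These nodes contribute $\epsilon\gamma$.

At an unlabelled node $i$, LP returns the sign of $(Ay)_i+(Ag)_i$. We have
$$\|Ag\|\le\|\bar A\|\,\|g^\perp\|+|\bar g|\,\|A\mathbf 1\|=O_P(\sqrt n),$$
so $|(Ag)_i|\le d^{1/4}$ at all but $o_P(n)$ nodes.

Given $(x,y)$, the variables $x_i(Ay)_i$ at unlabelled nodes are independent. Each has mean $(\beta\epsilon\gamma+o_P(1))\sqrt d$ and variance $(\epsilon+o_P(1))d$, and is a sum of independent bounded terms. The central limit theorem and the law of large numbers give the second term. □

**Discussion.** The limit does not depend on $h$. Keeping the size constraint in the relaxation only centres the scores. This replaces $\bar g$ by $-\bar y$ and leaves the limit unchanged.

## 5 Contiguity & an Upper Bound for DLP

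**Theorem 3.** *If $\beta<1$, then for every $h$,*
$$|m(\hat\sigma)|\le\frac{\epsilon\gamma}{1-\sqrt\beta}+o_P(1).$$

The proof rests on the fact that an undetectable perturbation cannot raise the optimum. The second-moment computation below is the sub-Gaussian method of [Perry *et al.*, 2018].

**Lemma 4.** *Let $(b_i,z_i)$ be i.i.d. and finitely valued. Suppose that, given $b_i$, the variable $z_i$ is centred and lies in an interval of length 2. Then for every $s\in\mathbb R$,*
$$F(\mathrm{law}(b_1+sz_1))\le F(\mathrm{law}(b_1))+s^2/2 .$$

*Proof.* Fix $a\in(0,1)$ and $\delta>0$ with $a^2(1+\delta)<1$. Let $\tilde z=z$ if $\|z\|^2\le(1+\delta)n$, and $\tilde z=0$ otherwise. Since $\mathbb Ez_1^2\le1$, we have $\tilde z=z$ with high probability.

Let $Q$ be the law of $(W,b)$. Let $P$ be its law after $\frac an\tilde z\tilde z^T$ is added to $W$ off the diagonal. If $\tilde z'$ is an independent copy of $\tilde z$ given $b$, then
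$$\mathbb E_Q\Big(\frac{dP}{dQ}\Big)^2\le\mathbb E\exp\Big(\frac{a^2(z\cdot\tilde z')^2}{2n}\Big)\le\big(1-a^2(1+\delta)\big)^{-1/2}.$$
The last step uses Hoeffding's lemma: given $b$ and $\tilde z'$, the variable $z\cdot\tilde z'$ is sub-Gaussian with variance proxy $(1+\delta)n$.

By Cauchy–Schwarz, convergence in $Q$-probability implies convergence in $P$-probability. Therefore
$$\frac1n\max_\sigma\Big\{\tfrac12\sigma^TW\sigma+b\cdot\sigma+\frac a{2n}(z\cdot\sigma)^2\Big\}\to F(\mathrm{law}(b_1)).$$
Finally, $s\,z\cdot\sigma\le\frac a{2n}(z\cdot\sigma)^2+\frac{ns^2}{2a}$. Let $a\to1$. □

*Proof of Theorem 3.* Apply Lemma 4 to i.i.d. copies of $(hy_1,\,x_1-\gamma y_1)$, which is allowed because $\mathbb E[x_1\mid y_1]=\gamma y_1$. Write $G=F(\mathrm{law}(hy_1))$ and $v=m-\gamma\ell$. Lemma 1 with $c_k=hk+s(1-\gamma k)$ gives
$$e+h\ell+sv\le G+s^2/2+o_P(1),$$
uniformly over balanced $\sigma$ and $|s|\le2$. Taking $s=v$ yields $e+h\ell\le G-v^2/2+o_P(1)$.

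On the other hand, comparing $\hat\sigma$ in (1) with the maximiser of $e+h\ell$ shows that
$$e+h\ell+\tfrac\beta2m^2\ge G-o_P(1)\quad\text{at }\hat\sigma .$$
Hence $|v|\le\sqrt\beta\,|m|+o_P(1)$ at $\hat\sigma$. Since $m=\gamma\ell+v$ and $|\ell|\le\epsilon+o_P(1)$, the claim follows. □

**Discussion.** Theorems 2 and 3 already separate the two methods as $\epsilon\to0$. For example, take $\beta=\frac12$, $\alpha=0.1$ and $\epsilon=10^{-3}$. The advantage of LP exceeds $0.0108$, while that of DLP is below $0.0028$ for every $h$.

**Corollary 1** (Range of the susceptibility). *We have $\sqrt{2/\pi}\le\chi\le1$, and $\psi(h)\le R(h)\le\min(1,h)$ for $h\ge0$.*

*Proof.* Let $\varphi$ be optimal for $\delta_t$, and let $t\to0$. Lemma 4 with $b=0$ and random signs $z$, together with Lemma 3(2), gives
$$t^2/2\ge F(\delta_t)-F_0\ge\varphi(t)-\varphi(0)=(\chi+o(1))\,t^2/2 .$$
So $\chi\le1$. The other bounds follow from Lemma 3(1). □

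## 6 Exact Optimisation & the Accuracy of DLP

Let $c(t)=(t+kh)_{k=-1,0,1}$, and write $\nu_t=\nu_{c(t)}$. Let $\mathcal T$ be the set of maximisers of
$$f(t)=F(\nu_t)-\frac{t^2}{2\beta}.$$
Since $F(\nu_t)$ is 1-Lipschitz in $t$, we have $\mathcal T\subset[-\beta,\beta]$. A variational formula of this type for the free energy appears in [Chen, 2014].

**Theorem 4.** *Every $t\in\mathcal T$ is positive and satisfies*
$$\frac t\beta=\sum_k\pi_k\,\varphi'(t+kh) \tag{4}$$
*for every $\varphi$ that is optimal for $\nu_t$. Moreover, the distance from $(\beta m(\hat\sigma),\rho(\hat\sigma))$ to the set of points $\big(t,(\pi_k\varphi'(t+kh))_k\big)$, $t\in\mathcal T$, tends to zero in probability.*

*Proof.* By Lemma 1, the function $c\mapsto F(\nu_c)$ is convex. If $\varphi$ is optimal for $\nu_t$, this function lies below the differentiable function $\sum_k\pi_k\varphi(c_k)$ and touches it at $c(t)$. It is therefore differentiable there, with gradient $(\pi_k\varphi'(t+kh))_k$. Equation (4) is the condition $f'(t)=0$.

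At $t=0$ the right side of (4) is $\epsilon\gamma\varphi'(h)>0$, so $0\notin\mathcal T$. For $t>0$ and $\varphi$ optimal for $\nu_t$,
$$f(t)-f(-t)\ge\int\varphi\,d(\nu_t-\nu_{-t})=\epsilon\gamma\big(\varphi(h+t)-\varphi(|h-t|)\big)>0 .$$
Hence $\mathcal T\subset(0,\beta]$.

Now use $\frac\beta2m^2=\max_t\{tm-t^2/(2\beta)\}$ in (1), and let $c_n(t)=(t+kh_n)_k$. The number $\hat t=\beta m(\hat\sigma)$ maximises $F_n(c_n(t))-t^2/(2\beta)$. Also, $\hat\sigma$ attains $F_n(c_n(\hat t))$, so $\rho(\hat\sigma)$ is a subgradient of $F_n$ at that point. Maximisers and subgradients both pass to locally uniform limits, so Lemma 1 completes the proof. □

**Discussion.** From now on, $m_{\rm DLP}$ denotes $t/\beta$ for an arbitrary $t\in\mathcal T$. The advantage among the unlabelled nodes is $\varphi'(t)$. Since $\max f$ is convex in $1/\beta$, with subgradient $-t^2/2$ for each $t\in\mathcal T$, the maximiser is unique for all but countably many $\beta$ when $\epsilon,\alpha,h$ are fixed.

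## 7 When the Relaxation Wins

### 7.1 Scarce or Poor Labels

**Theorem 5.** *Fix $\beta$, and let $\epsilon,\alpha,h$ vary in any way such that $\epsilon\min(1,h)\to0$.*

1. *If $\beta<1/\chi$, then*
$$m_{\rm DLP}=(1+o(1))\,\frac{\epsilon\gamma R(h)}{1-\beta\chi}.$$
*The advantage among the unlabelled nodes is $(\beta\chi+o(1))\,m_{\rm DLP}$.*
2. *If $\beta>1/\chi$, then $\liminf m_{\rm DLP}>0$.*

*Proof.* First consider any sequence of parameters and of maximisers $t\in\mathcal T$ along which $t\to0$. By Lemma 3(2), a function $\varphi$ optimal for $\nu_t$ tends to $\varphi_*$ in $C^2_{\rm loc}$. Rewrite (4) as
$$\frac t\beta=\epsilon\gamma\,\varphi'(h)+\int_0^t\Big(\int\varphi''\,d\nu_s\Big)ds .$$
The functions $\varphi''$ are uniformly bounded, and $\nu_s\to\delta_0$ uniformly over $s\in[0,t]$. So the inner integral tends to $\chi$, uniformly in $s$.

Next, $\varphi'(h)/R(h)\to1$ uniformly in $h>0$. For bounded $h$, this follows from the convergence of $\varphi''$ and from $R\ge\psi$. For large $h$, both terms lie in $[\psi(h),1]$. We conclude that
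$$t\,\big(1/\beta-\chi+o(1)\big)=(1+o(1))\,\epsilon\gamma R(h). \tag{5}$$

If $\beta>1/\chi$, the two sides of (5) have opposite signs, because $t>0$. Thus no subsequence has $t\to0$, which proves part 2.

If $\beta<1/\chi$, part 1 follows from (5) and $\varphi'(t)=(\chi+o(1))t$, once we show that $t\to0$. Let $\hat\varphi$ be optimal for $\nu_0$. By Lemma 3(2), $\hat\varphi''(0)\to\chi$. Since $\hat\varphi''\le\hat\varphi''(0)$ everywhere,
$$0\le f(t)-f(0)\le\int\hat\varphi\,d(\nu_t-\nu_0)-\frac{t^2}{2\beta}\le\epsilon\gamma\hat\varphi'(h)\,t-\Big(\frac1\beta-\hat\varphi''(0)\Big)\frac{t^2}2 .$$
Hence $t=O(\epsilon\min(1,h))\to0$. □

**Corollary 2** (Quadratic loss of the MAP estimate). *Use the MAP weight, fix $\beta$, and let $\kappa\to0$. Put $\beta_c=1/\chi\in[1,\sqrt{\pi/2}]$. If $\beta<\beta_c$, and in particular if $\beta<1$, then*
$$m_{\rm LP}=\Theta(\sqrt\kappa),\qquad m_{\rm DLP}=\Theta(\kappa),$$
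*with constants depending only on $\beta$. If $\beta>\beta_c$, then $m_{\rm DLP}/m_{\rm LP}\to\infty$.*

*Proof.* For $h=\operatorname{artanh}(\gamma)/\beta$, Corollary 1 gives $R(h)=\Theta(\min(1,h))=\Theta(\gamma)$. As $\epsilon\gamma\le\sqrt\kappa\to0$, Theorem 5 applies. Theorem 2 gives
$$m_{\rm LP}=\sqrt\kappa\,\big(\sqrt\epsilon+(1-\epsilon)\beta\sqrt{2/\pi}+o(1)\big)=\Theta(\sqrt\kappa).\qquad\square$$

**Discussion (label volume).** Fix $\alpha$ and $\beta<\beta_c$, and let $\epsilon$ be small. LP needs only $O(\epsilon^2n)$ labels to match the accuracy that DLP attains with $\epsilon n$ labels. Retuning $h$ does not repair this, since $R\le1$.

**Discussion (label quality).** For $\beta<\beta_c$ and $\alpha\to\frac12$, the MAP estimate has advantage $\Theta(\epsilon\gamma^2)=o(\epsilon\gamma)$. It is then less accurate than copying the noisy labels and ignoring the graph.

**Discussion (mechanism).** Informally, DLP makes every node vote with full strength, so the few informed votes are drowned by uninformed ones. In LP, the score of a typical unlabelled node is smaller than that of a labelled node by a factor of order $\sqrt d$. The informed votes then decide.

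### 7.2 Weak Signal

The relaxation can also win when labels are plentiful.

**Theorem 6.** *Fix $\epsilon\in(0,1)$ and $\alpha\in(0,\frac12)$, and use the MAP weight. Then*
$$\limsup_{\beta\to0}\frac{m_{\rm DLP}-\epsilon\gamma}{m_{\rm LP}-\epsilon\gamma}\le\sqrt{1-\tfrac2\pi(1-\epsilon)}<1 .$$
*In particular, LP is strictly more accurate than the MAP estimate for all small $\beta>0$.*

*Proof.* Let $t\in\mathcal T$, so $0<t\le\beta$. Take $\beta$ small enough that $h>\beta$, and put
$$s_0=\frac{\epsilon\,\psi(h-\beta)^2}{1-\frac2\pi(1-\epsilon)}<1 .$$
We claim that replacing $\zeta$ by $\tilde\zeta=\zeta\mathbf 1_{[s_0,1)}$ does not increase $\int\varphi_\zeta\,d\nu_t$.

In Lemma 2(3), the drift of $Y$ points away from the origin. So $|Y_s|$ stochastically dominates $|r+B_s|$. Lemma 2(2) then gives $\mathbb E\,\tilde u(s,Y_s)^2\ge\mathbb E M_s(r)^2$, where
$$M_s(r)=\psi\Big(\frac{r+B_s}{\sqrt{1-s}}\Big)=\mathbb E[\operatorname{sgn}(r+B_1)\mid B_s].$$
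Jensen's inequality gives $\mathbb EM_s(r)^2\ge\psi(r)^2$. Also, by Cauchy–Schwarz,
$$\mathbb EM_s(r)^2\ge\mathbb EM_s(0)^2\ge\frac{(\mathbb E[M_s(0)B_s])^2}{s}=\frac{2s}\pi .$$
Use the first bound at $r=t\pm h$ and the second at $r=t$. The $\nu_t$-average of $\mathbb E\,\tilde u(s,Y_s)^2$ is then at least $\epsilon\psi(h-\beta)^2+\frac2\pi(1-\epsilon)s$. This is at least $s$ for $s\le s_0$, so Lemma 2(3) proves the claim.

When $\zeta$ vanishes on $[0,s_0)$, we have $\varphi_\zeta'(r)=\mathbb E\,u(s_0,r+B_{s_0})$ with $|u|\le1$. Hence $\varphi_\zeta''\le\sqrt{2/(\pi s_0)}$. By the claim and compactness, some $\varphi$ optimal for $\nu_t$ obeys the same bound. Equation (4) gives
$$m_{\rm DLP}\le\epsilon(1-\alpha)-\epsilon\alpha\,\psi(h-\beta)+(1-\epsilon)\sqrt{\frac2{\pi s_0}}\;\beta\,m_{\rm DLP}.$$
As $\beta\to0$ we have $1-\psi(h-\beta)=o(\beta)$, and so
$$m_{\rm DLP}-\epsilon\gamma\le(1-\epsilon)\,\beta\sqrt{\frac{2\kappa}\pi}\,\sqrt{1-\tfrac2\pi(1-\epsilon)}+o(\beta).$$
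By Theorem 2, $m_{\rm LP}-\epsilon\gamma=(1-\epsilon)\beta\sqrt{2\kappa/\pi}+o(\beta)$. □

## 8 Conclusion

On PLSBM, solving the label propagation objective exactly can cost accuracy. With scarce or poor labels and $\beta<\beta_c$, the advantage of the MAP estimate is of the order of the square of that of its relaxation. For $\beta>\beta_c$, exact optimisation wins by an unbounded factor. The accuracy of either method is therefore not a reliable guide to that of the other.

Replica theory predicts $\chi=1$ [Toulouse, 1980], which would put $\beta_c$ exactly at the Kesten–Stigum threshold. We prove only $1\le\beta_c\le\sqrt{\pi/2}$, and none of our results relies on the prediction. We have not treated the critical case $\beta=\beta_c$, bounded degrees, or more than two classes.
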